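\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rvol}{rvol}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\title{Which column subset selection criteria can be approximated?\\
A dichotomy for ratios of singular value means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the selection of $k$ columns from a general rational matrix so as to maximize the ratio $M_p/M_q$ of two power means of their singular values, for fixed rational or infinite exponents $p<q$. Up to powers and normalization, these ratios include the relative volume, the $p$-stable ranks, and the two-norm, Schatten and mixed condition numbers. We show that, unless $P=NP$, a constant approximation factor is achievable in polynomial time if and only if $0\le p\le 2\le q$. For $q=\infty$, the endpoints of this range are the relative volume and the stable rank. In particular, unless $P=NP$, the best approximation factor for the relative volume is $2^{\Theta(k)}$, and the $p$-stable rank admits no constant factor for any $p>2$, even for unit-norm columns. The algorithms call a recent polynomial time algorithm of Ezeunala and Jiang for the Kadison--Singer problem. The lower bounds do not depend on it.
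\end{abstract}

\section{Introduction}
How close to the best $k$ columns of a matrix $A\in\real^{m\times n}$ can one get in polynomial time? Ipsen and Saibaba \cite{IS25} prove NP hardness for a long list of selection criteria. For many of them they also exclude approximation factors below a threshold of at most $\sqrt2$, while for several Schatten norm criteria they leave open whether there is a polynomial time approximation scheme (PTAS). We determine, within one family of criteria, exactly when such thresholds can be made arbitrarily large.

For $C\in\real^{m\times k}$ with singular values $\sigma_1\ge\dots\ge\sigma_k$, define
\[
M_p(C)\equiv\Big(\frac1k\sum_{j=1}^k\sigma_j^p\Big)^{1/p},\qquad
\phi_{p,q}(C)\equiv\frac{M_p(C)}{M_q(C)}\in[0,1],\qquad -\infty\le p<q\le\infty .
\]
Here $M_0$ is the geometric mean, $M_\infty=\sigma_1$ and $M_{-\infty}=\sigma_k$. We set $\phi_{p,q}(C)=0$ if $C=0$, or if $p\le0$ and $\rank(C)<k$. Table~\ref{t_intro} expresses criteria from \cite{IS25} in these terms.

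\begin{theorem}\label{t_main}
Fix rational or infinite $p<q$. Consider the maximization of $\phi_{p,q}(C)$ over the $k$-column submatrices $C$ of a rational matrix $A$, where $k\le\rank(A)$ is part of the input.
\begin{enumerate}
\item If $0\le p\le2\le q$, then a deterministic polynomial time algorithm achieves an approximation factor that depends only on $p$. There is no PTAS unless $P=NP$.
\item For all other $p<q$, approximation within any constant factor is NP hard.
\end{enumerate}
\end{theorem}

Part~1 consists of Theorems~\ref{t_rvol}, \ref{t_ptas} and~\ref{t_sr}. Part~2 consists of Theorems~\ref{t_psr} ($p>2$), \ref{t_cond} ($p<0<q$), \ref{t_low} ($0<q<2$) and~\ref{t_neg} ($q\le0$).

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Criterion & Expression & Threshold in \cite{IS25} & This paper, if $P\ne NP$\\ \hline\hline
Relative volume $\rvol$ & $\phi_{0,\infty}^k$ & $\sqrt2$ & best factor is $2^{\Theta(k)}$\\
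Stable rank $\sr_{(p)}$, $0<p\le2$ & $k\,\phi_{p,\infty}^p$ & $4/3$ for $p=2$ & constant factor, no PTAS\\
Stable rank $\sr_{(p)}$, $p>2$ & $k\,\phi_{p,\infty}^p$ & none & no constant factor\\
Condition number $\kappa_2$ & $1/\phi_{-\infty,\infty}$ & $\sqrt2$ & no constant factor\\
Schatten $\kappa_{(p)}$, $p\ge2$ & $k^{2/p}/\phi_{-p,p}$ & $\sqrt{1+1/(4k)}$ for $p=2$ & no constant factor$^{(1)}$\\
Mixed $\kappa_{D,p}$, $p\ge2$ & $k^{1/p}/\phi_{-\infty,p}$ & $\sqrt{3/2}$ for $p=2$ & no constant factor$^{(1)}$\\
Norm$^{(2)}$ $\|C\|_{(p)}$, $p>2$ & $k^{1/p}/\phi_{2,p}$ & none & constant factor, no PTAS\\ \hline
\end{tabular}
\caption{Approximability of subset selection criteria. (1) The hard matrices have columns of different norms. For unit-norm columns we exclude only a PTAS. (2) This row assumes unit-norm columns.}\label{t_intro}
\end{table}

\subsection{Complexity theory}\label{s_ct}
An algorithm has \emph{factor} $c\ge1$ if its output is always within a multiple $c$ of the optimum. We call a criterion \emph{strongly inapproximable} if every constant factor is NP hard and if, for every $\varepsilon>0$, no polynomial time algorithm has factor $2^{(\log n)^{1-\varepsilon}}$ unless NP has quasi-polynomial time algorithms.

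Most of our reductions start from \emph{Label Cover}.
\begin{quote}
\emph{Instance:} A simple biregular bipartite graph with sides $V$ and $W$, label sets $\Sigma$ and $\Sigma'$, and a map $\pi_{vw}:\Sigma\to\Sigma'$ for every edge $v\sim w$.\\
\emph{Value:} The largest fraction of edges with $\pi_{vw}(a(v))=b(w)$, over all labelings $a:V\to\Sigma$ and $b:W\to\Sigma'$.
\end{quote}
By the PCP and parallel repetition theorems \cite{ALMSS,Raz}, in the regular form of \cite{Feige}, there is a constant $\delta_0<1$ with the following property. For every integer $r\geq 1$, a 3SAT formula of size $N$ can be converted in time $N^{O(r)}$ to an instance that has value~$1$ if the formula is satisfiable (a \emph{true} instance), and value at most $\delta\equiv\delta_0^r$ otherwise (a \emph{false} instance). Hence strong inapproximability follows from a reduction that is polynomial in the instance size and in $1/\delta$, and has a gap of order $\delta^{-c}$ for a constant $c>0$. For the first claim take $r$ constant, and for the second take $r$ to be a large power of $\log N$.

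\subsection{Overview}
We treat the relative volume (Section~\ref{s_rvol}), stable ranks (Section~\ref{s_sr}), condition numbers (Section~\ref{s_cond}) and the remaining exponents $q<2$ (Section~\ref{s_rest}). Auxiliary results are collected at the end, for the algorithms (Section~\ref{s_round}) and for the reductions (Section~\ref{s_lc}).

\subsection{Contributions}
\begin{enumerate}
\item The relative volume can be approximated within $2^{O(k)}$. Unless $P=NP$, this is optimal up to the constant in the exponent (Theorems~\ref{t_rvol} and~\ref{t_ptas}).
\item The $p$-stable rank admits a constant factor for $0<p\le2$, and is strongly inapproximable for every $p>2$ (Theorems~\ref{t_sr} and~\ref{t_psr}).
\item Replacing the geometric mean in the relative volume by a mean of any negative order makes the criterion strongly inapproximable. The same reduction applies to all condition numbers in Table~\ref{t_intro} (Theorem~\ref{t_cond}).
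\item All criteria with $q<2$ are strongly inapproximable. For $p<q<0$ we determine the optimal exponent of $k$ in the factor (Theorems~\ref{t_low} and~\ref{t_neg}).
\end{enumerate}
The constants in our algorithms are large, and we make no attempt to optimize them.

\subsection{Roadmap}
The algorithms proceed as follows.
\begin{enumerate}
\item Guess the denominator, and relax it to convex constraints on column weights.
\item For given weights, shorten the columns of large leverage. This produces a linear upper bound on the numerator, which serves as a cutting plane.
\item Round the best weights to $O(k)$ columns, and delete columns until $k$ remain.
\end{enumerate}
The reductions for $p>2$ and for $0<q<2$ replace each label by many columns, in such a way that for every selection $C$ the relevant block of $CC^T$ is almost diagonal. Its eigenvalues then measure how often labels agree. The remaining reductions encode a linear dependence in the smallest singular values.

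\subsection{Literature}
\paragraph{Hardness.}
The first hardness results for several of these criteria appear in \cite{CM09}. The volume is exponentially inapproximable \cite{CM13,DEFM,Koutis}, and Theorem~\ref{t_ptas} is an easy argument of the same kind. A-optimal design is hard within some constant \cite{NST}. Under partition constraints, Bansal and Xu \cite{BX} obtain exponential hardness for A- and E-optimal design from widely separated scales, a device that we also use. Our selections are subject to a cardinality constraint only. We are not aware of an earlier inapproximability result for the $p$-stable rank with $p>2$.

\paragraph{Volume and norm.}
Nikolov \cite{Nik} approximates the volume within $e^{k/2+o(k)}$. Applied after guessing the longest column, his algorithm gives the factor $k^{k/2}2^{O(k)}$ for the relative volume. Rescaled columns appear in the relaxation of Nikolov and Singh \cite{NS}, and greedy log-volume maximization is analyzed in \cite{IS26}. Tropp \cite{Tropp} computes submatrices of small two-norm. Anari and Oveis Gharan \cite{AO} prove the existence of bases of small two-norm, but do not bound their volume. The relative volume requires control of both quantities at once. The power means in \cite{Per} concern a different problem, the choice of a subspace.

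\paragraph{Kadison--Singer.}
The theorem of Marcus, Spielman and Srivastava \cite{MSS} has recently become algorithmic, through independent work of Ezeunala and Jiang \cite{EJ}, Kathuria \cite{Kat}, and Song and Yue (see \cite{EJ}). We use the following result from the preprint \cite[Theorem 1.1]{EJ}. Given rational Hermitian matrices $H_i$ of rank at most one, a deterministic polynomial time algorithm finds signs $\varsigma_i=\pm1$ with
\begin{equation}\label{e_ks}
\Big\|\sum_i\varsigma_iH_i\Big\|_2\le13\,\Big\|\sum_iH_i^2\Big\|_2^{1/2}.
\end{equation}
Other borrowed techniques are credited where they occur.

\subsection{Assumptions}
The matrix $A$ is rational, has columns $a_i$, and $1\le k\le\rank(A)$. Zero rows can be appended, so all hardness results hold under the restriction $k\le m/3$ of \cite{IS25}. Since $\phi_{p,q}$ is scale invariant, columns of equal norm are equivalent to columns of unit norm.

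For an index set $S$ and weights $x\in[0,1]^n$, let $A_S$ be the column submatrix, and
\[
X_S\equiv A_SA_S^T,\qquad X(x)\equiv\sum_ix_ia_ia_i^T,\qquad s\equiv p/2,\qquad t\equiv q/2 .
\]
Eigenvalues $\lambda_j$ are in decreasing order. The Schatten norm or quasi-norm is $\|\cdot\|_{(r)}$, with $\|\cdot\|_{(\infty)}=\|\cdot\|_2$. Logarithms have base~2, and $\lesssim$ hides factors that depend only on $p$ and $q$. The algorithms evaluate irrational quantities to polynomially many bits, and the constants absorb the resulting errors.

\section{Relative volume}\label{s_rvol}
We set up a relaxation (Section~\ref{s_relax}), derive a constant factor for $\phi_{0,q}$ (Section~\ref{s_rvol2}), and show that the factor cannot be arbitrarily close to~1 (Section~\ref{s_rvol3}).

\subsection{Relaxed problem}\label{s_relax}
Let $q\ge2$, and let $S_*$ be an optimal selection. The number $\|A_{S_*}\|_{(q)}>0$ is within a factor $\sqrt k$ of a column norm. We try polynomially many scalings of $A$ by powers of two, abandon runs in which a step fails, and return the best result. Thus we may assume
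\begin{equation}\label{e_scale}
\tfrac12<\|A_{S_*}\|_{(q)}\le1 .
\end{equation}
Discard all columns with $\|a_i\|_2>1$, as they do not belong to $S_*$. Define the convex set
\[
\cK\equiv\Big\{x\in[0,1]^n:\ \sum_ix_i\le2k,\quad\|X(x)\|_{(t)}\le2,\quad\sum_ix_i\|a_i\|_2^{2t}\le2\Big\},
\]
where the last constraint is omitted for $t=\infty$. The indicator vector $1_{S_*}$ satisfies the constraints with right-hand sides $k$, $1$ and $1$. For the last one, note that the Schatten norm of the diagonal of $A_{S_*}^TA_{S_*}$ is at most that of the whole matrix.

A set $T$ is \emph{thin} if $|T|\le c_1k$ and $\|X_T\|_{(t)}\le c_1$, where $c_1$ is the absolute constant from Lemma~\ref{l_thin}. By (\ref{e_scale}), every $k$-subset $S$ of a union of two thin sets satisfies
\begin{equation}\label{e_den}
M_q(A_S)\le\sqrt{8c_1}\;M_q(A_{S_*}).
\end{equation}
Vectors $v_1,\dots,v_n$ are \emph{admissible} for $x$ if $\|v_i\|_2\le1$ and $\sum_ix_iv_iv_i^T\preceq I$.

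Given $x$ and $\gamma>0$, Lemma~\ref{l_damp} in Section~\ref{s_round} computes $z_i\in\{1,\frac12,\frac14,\dots\}$ such that
\[
Y\equiv\gamma I+3\sum_ix_iz_ia_ia_i^T,\qquad \ell_i\equiv a_i^TY^{-1}a_i,\qquad u_i\equiv\sqrt{z_i}\,Y^{-1/2}a_i
\]
satisfy
\begin{equation}\label{e_damp}
\|u_i\|_2^2=z_i\ell_i\le1,\qquad z_i\ell_i>\tfrac12\ \text{ if }z_i<1,\qquad 3\sum_ix_iu_iu_i^T=I-\gamma Y^{-1}.
\end{equation}
In particular, the $u_i$ are admissible for $x$.

\subsection{A single exponential factor for relative volume maximization}\label{s_rvol2}
\begin{theorem}\label{t_rvol}
For $2\le q\le\infty$, the maximum of $\phi_{0,q}$ can be approximated within an absolute constant in deterministic polynomial time. Thus the relative volume can be approximated within $2^{O(k)}$.
\end{theorem}

\begin{proof}
Let $\Lambda_*\equiv\log\det(A_{S_*}^TA_{S_*})$. It is finite, and $|\Lambda_*|$ is polynomially bounded in the input size. Let $\gamma$ be a power of two with polynomially bounded exponent.

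\emph{1. A linear upper bound.} Let $x\in\cK$. Hadamard's inequality and $1+\ell_i\le2/z_i$ give
\[
\det(\gamma I+X_{S_*})\le\det(Y+X_{S_*})=\det(Y)\det(I+A_{S_*}^TY^{-1}A_{S_*})\le\det(Y)\prod_{i\in S_*}\frac2{z_i}.
\]
With $\alpha_i\equiv\log(1/z_i)$ and $L_x(\xi)\equiv\log\det(Y/\gamma)+k+\alpha^T\xi$, this implies
\[
L_x(1_{S_*})\ge\log\det(I+X_{S_*}/\gamma)\ge\Lambda_*-k\log\gamma .
\]
Lemma~\ref{l_cut} therefore finds $x\in\cK$ with $L_x(x)\ge\Lambda_*-k\log\gamma-1$.

\emph{2. Rounding.} Apply Lemma~\ref{l_thin} to $x$, $\alpha$ and the vectors $u_i$. It returns $y\in[0,1]^n$ with thin support $T_\gamma$, such that $\alpha^Ty\ge\alpha^Tx$ and
\[
\tfrac12Y\preceq Y'\equiv\gamma I+3\sum_iy_iz_ia_ia_i^T\preceq\tfrac32Y .
\]
Let $\mu_j\ge1$ be the eigenvalues of $Y/\gamma$. Those of $Y'/\gamma$ are at least $\max\{1,\mu_j/2\}$. With (\ref{e_damp}),
\[
\log\det Y-\log\det Y'\le\sum_j\min\{1,\log\mu_j\}\le2\sum_j(1-1/\mu_j)=6\sum_ix_i\|u_i\|_2^2\le12k .
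\]
The function $g(r)\equiv\log\det(I+\frac3\gamma\sum_iy_iz_i^{1-r}a_ia_i^T)$ is convex, because by the Cauchy--Binet formula the determinant is a nonnegative combination of exponentials in $r$. Since $z_i\ell_i>1/2$ whenever $\alpha_i>0$,
\[
g'(0)=3\sum_iy_i\alpha_iz_i\,a_i^T(Y')^{-1}a_i\ge2\sum_iy_i\alpha_iz_i\ell_i\ge\alpha^Ty\ge\alpha^Tx .
\]
Hence $\log\det(I+3X_{T_\gamma}/\gamma)\ge g(1)\ge g(0)+g'(0)\ge L_x(x)-13k$.

Write $\Lambda_T(j)\equiv\sum_{i\le j}\log\lambda_i(X_T)$, and let $j_\gamma$ be the number of eigenvalues of $X_{T_\gamma}$ that are at least $\gamma$. Apply $1+3\lambda/\gamma\le4\max\{1,\lambda/\gamma\}$ to the at most $c_1k$ nonzero eigenvalues. With $c_2\equiv14+2c_1$, this gives
\begin{equation}\label{e_bi}
\Lambda_{T_\gamma}(j_\gamma)-(j_\gamma-k)\log\gamma\ge\Lambda_*-c_2k .
\end{equation}

\emph{3. Choice of $\gamma$.} If $\gamma>c_1$, then $j_\gamma=0$. If $\gamma\le1$ and $j_\gamma<k$, then the left side of (\ref{e_bi}) is at most $k\log c_1+\log\gamma$. This is impossible once $\log(1/\gamma)$ exceeds a polynomial in the input size. So polynomially many halvings produce a $\gamma$ with $j_{2\gamma}<k\le j_\gamma$.

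As in Lagrangian methods for $k$-median \cite{JV}, we combine the two neighboring solutions. Let $T\equiv T_\gamma\cup T_{2\gamma}$. The sequence $\Lambda_T(j)-(j-k)\log\gamma$ is concave in $j$. By (\ref{e_bi}) and monotonicity of eigenvalues, it is at least $\Lambda_*-(c_2+1)k$ at both $j_{2\gamma}$ and $j_\gamma$. Therefore $\Lambda_T(k)\ge\Lambda_*-(c_2+1)k$.

\emph{4. Exactly $k$ columns.} The sum of $\det(A_S^TA_S)$ over the $k$-subsets $S\subseteq T$ is the $k$th elementary symmetric function of the eigenvalues of $X_T$. It can be read off the characteristic polynomial, and is at least $2^{\Lambda_T(k)}$. By averaging, some column can be deleted so that a fraction $1-k/|T|$ of the sum remains. Repeat until a $k$-set $S$ is left. The total loss is at most $\binom{|T|}k\le2^{2c_1k}$. Hence $M_0(A_S)^2\ge2^{-(2c_1+c_2+1)}M_0(A_{S_*})^2$, and (\ref{e_den}) completes the proof.
\end{proof}

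\subsection{No PTAS for $p\le2\le q$}\label{s_rvol3}
\begin{theorem}\label{t_ptas}
If $p\le2\le q$ and $p<q$, then for some $c>1$ it is NP hard to approximate the maximum of $\phi_{p,q}$ within $c$, even for columns of equal norm. In particular, for some $c>1$ the relative volume is NP hard to approximate within $c^k$.
\end{theorem}

\begin{proof}
By \cite{Petrank}, there is $\varepsilon_0>0$ for which it is NP hard to decide whether a collection of 3-subsets of a $3k$-element set contains $k$ pairwise disjoint sets, or at most $(1-\varepsilon_0)k$. Let $A$ be the incidence matrix. We may assume $\rank(A)\ge k$, since otherwise the second case holds. In the first case the maximum is~1.

In the second case, take any $k$ sets and remove intersecting pairs for as long as possible. This yields $r\ge\varepsilon_0k/2$ pairs. In $A_S^TA_S/3$, rotate the two coordinates of each pair by $\pi/4$. Their diagonal elements become $1\pm\rho$ with $\rho\ge1/3$. By Schur's theorem, the eigenvalues majorize the vector with $r$ elements $4/3$, $r$ elements $2/3$, and all others~1.

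The power mean of order $s\le1$ is Schur concave, and that of order $t\ge1$ is Schur convex. Hence $\phi_{p,q}(A_S)^2$ is at most the ratio of these two means for that vector. This ratio is continuous in $r/k\in[\varepsilon_0/2,1/2]$ and less than~1, so it is bounded away from~1.
\end{proof}

\section{Stable ranks}\label{s_sr}
We derive a constant factor for $0<p\le2$ (Section~\ref{s_sr1}), encode Label Cover in a matrix (Section~\ref{s_enc}), and show that no constant factor is possible for $p>2$ (Section~\ref{s_sr3}).

\subsection{A constant factor for $0<p\le2$}\label{s_sr1}
\begin{theorem}\label{t_sr}
If $0<p\le2\le q$ and $p<q$, then the maximum of $\phi_{p,q}$ can be approximated in deterministic polynomial time within a constant that depends only on $p$.
\end{theorem}

\begin{proof}
Use the setup of Section~\ref{s_relax}, and let $f(S)\equiv\tr(X_S^s)=\|A_S\|_{(p)}^p$. By (\ref{e_scale}), $f(S_*)\ge1/4$. We first compute a thin set $T$ with $f(T)\ge c_pf(S_*)$. For $p=2$ the function $f$ is linear, and this follows from Lemmas~\ref{l_cut} and~\ref{l_thin} with $L_x(\xi)=\sum_i\|a_i\|_2^2\,\xi_i$. So let $s<1$ in the first two steps.

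\emph{1. A linear upper bound.} Let $d_\gamma(X)\equiv\tr(X(X+\gamma I)^{-1})$. Let $\gamma$ range over $1,\frac12,\dots,\gamma_0$, where $\gamma_0$ is the largest power of two with $k\gamma_0^s\le1/10$. Then
\begin{equation}\label{e_dy}
f(S_*)\le\tfrac1{10}+4\sum_\gamma\gamma^sd_\gamma(X_{S_*}),\qquad
\sum_\gamma\gamma^sd_\gamma(X_T)\le b_sf(T)\quad\text{for all }T,
\end{equation}
where $b_s\equiv(1-2^{-s})^{-1}+(1-2^{s-1})^{-1}$. For the first inequality, match each eigenvalue $\lambda\in[\gamma_0,1]$ with $\gamma\in(\lambda/2,\lambda]$. For the second, use $\lambda/(\lambda+\gamma)\le\min\{1,\lambda/\gamma\}$ and sum two geometric series.

Given $x\in\cK$, compute $Y_\gamma$, $\ell_{\gamma,i}$ and $u_{\gamma,i}$ as in (\ref{e_damp}) for each $\gamma$. If $Z\succeq Y_\gamma$, then adding $a_ia_i^T$ to $Z$ increases $d_\gamma(Z-\gamma I)=\tr(I-\gamma Z^{-1})$ by
\[
\frac{\gamma\,a_i^TZ^{-2}a_i}{1+a_i^TZ^{-1}a_i}\le\min\{1,\ell_{\gamma,i}\}\le2\|u_{\gamma,i}\|_2^2 .
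\]
Start from $Z=Y_\gamma$ and add the columns in $S_*$. Monotonicity of $d_\gamma$ and (\ref{e_damp}) give
\[
d_\gamma(X_{S_*})\le3\sum_ix_i\|u_{\gamma,i}\|_2^2+2\sum_{i\in S_*}\|u_{\gamma,i}\|_2^2 .
\]
Set $\alpha_i\equiv\sum_\gamma\gamma^s\|u_{\gamma,i}\|_2^2$ and $L_x(\xi)\equiv12\alpha^Tx+8\alpha^T\xi$. Then $L_x(1_{S_*})\ge f(S_*)-1/10$ by (\ref{e_dy}). Lemma~\ref{l_cut} finds $x\in\cK$ with $20\,\alpha^Tx\ge f(S_*)-1/5\ge f(S_*)/5$.

\emph{2. Rounding at all scales at once.} Let $\psi_i$ be the concatenation over $\gamma$ of the vectors $\gamma^{s/2}u_{\gamma,i}\otimes u_{\gamma,i}$. Admissibility of the $u_{\gamma,i}$ implies
\[
\psi_i^T\psi_j=\sum_\gamma\gamma^s(u_{\gamma,i}^Tu_{\gamma,j})^2\ge0,\qquad\|\psi_i\|_2^2\le\alpha_i,\qquad\sum_jx_j\psi_i^T\psi_j\le\alpha_i .
\]
Put $v_i\equiv\psi_i/\sqrt{\alpha_i}$, and $v_i\equiv0$ if $\alpha_i=0$. The Gram matrix of the vectors $\sqrt{x_i}\,v_i$ is nonnegative. Multiplication by it does not increase any element of the vector $(\sqrt{x_i\alpha_i})_i$, which is positive on all nonzero rows. Hence its norm is at most~1, and the $v_i$ are admissible.

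Lemma~\ref{l_thin} returns $y$ with thin support $T$, such that $\alpha^Ty\ge\alpha^Tx$ and $\sum_iy_iv_iv_i^T\preceq2I$. The matrices $Z_\gamma\equiv\sum_iy_iu_{\gamma,i}u_{\gamma,i}^T$ satisfy
\[
\sum_\gamma\gamma^s\tr Z_\gamma=\alpha^Ty,\qquad
\sum_\gamma\gamma^s\tr Z_\gamma^2=\Big\|\sum_i\sqrt{y_i\alpha_i}\,\sqrt{y_i}\,v_i\Big\|_2^2\le2\,\alpha^Ty .
\]
From $Z_\gamma\preceq Y_\gamma^{-1/2}X_TY_\gamma^{-1/2}$ and $Y_\gamma\succeq\gamma I$ we get $\lambda_j(Z_\gamma)\le\lambda_j(X_T)/\gamma$. Together with (\ref{e_dy}) and $\lambda/(1+\lambda)\ge\lambda/4-\lambda^2/16$, this gives
\[
b_sf(T)\ge\sum_\gamma\gamma^s\Big(\tfrac14\tr Z_\gamma-\tfrac1{16}\tr Z_\gamma^2\Big)\ge\tfrac18\alpha^Ty\ge f(S_*)/800 .
\]

\emph{3. Exactly $k$ columns.} Lemmas~\ref{l_cut} and~\ref{l_thin} with $L_x(\xi)=\sum_i\xi_i$ produce a thin set $T_0$ with $|T_0|\ge k-1/10$, hence $|T_0|\ge k$. The function $f$ is submodular for $0<s\le1$ \cite{FG}, and $f(\emptyset)=0$. So every nonempty set $U$ has an element whose removal leaves at least $(1-1/|U|)f(U)$. Repeated removal from $T\cup T_0$ gives a $k$-set $S$ with $f(S)\ge f(T)/(2c_1)$. Now apply (\ref{e_den}).
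\end{proof}

\subsection{Matrix representation of Label Cover}\label{s_enc}
Let $h$ be the degree of the vertices in $W$. A \emph{fractional labeling} $x:V\times\Sigma\to[0,\infty)$ has \emph{loads} and \emph{votes}
\[
\ell(v)\equiv\sum_ax(v,a),\qquad y(w,b)\equiv\frac1h\sum_{v\sim w}\ \sum_{a:\,\pi_{vw}(a)=b}x(v,a).
\]
With $\E$ denoting a uniform average, let
\[
\cL_r\equiv\big(\E_v\ell(v)^r\big)^{1/r},\qquad \cL_\infty\equiv\max_v\ell(v),\qquad \cN_r\equiv\Big(\E_w\sum_by(w,b)^r\Big)^{1/r}.
\]

Choose an integer $R\ge|V|/\delta$, of polynomial magnitude and large enough for Lemma~\ref{l_sim}. Put $D\equiv|W|R$ and $d\equiv|\Sigma'|D$. Identify the $d$ triples $(w,b,j)\in W\times\Sigma'\times\{1,\dots,R\}$ with distinct elements $\xi$ of a field $\mathbb F$ of characteristic two, where $d\le|\mathbb F|<2d$. Let $\Omega$ be the set of the $|\mathbb F|^2$ additive characters $\chi:\mathbb F^2\to\{\pm1\}$.

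The matrix $B$ has rows $\xi=(w,b,j)$ and columns $(v,a,\chi)\in V\times\Sigma\times\Omega$. Its element equals $\chi(\xi,\xi^3)$ if $v\sim w$ and $\pi_{vw}(a)=b$, and zero otherwise. These are the standard four-wise independent signs \cite{ABI}. All columns of $B$ have the same norm.

Set $k\equiv|V||\Omega|\ge d^2$. A set $S$ of $k$ columns defines a fractional labeling with $\cL_1=1$, and a Gram matrix of rank at most $d$,
\[
x(v,a)\equiv\frac{|\{\chi:(v,a,\chi)\in S\}|}{|\Omega|},\qquad P_S\equiv\frac{B_S^TB_S}{h|\Omega|}.
\]
For a true instance, $S_*$ denotes the set of all columns $(v,a(v),\chi)$ of a labeling of value~1.

\subsection{No constant factor for $p>2$}\label{s_sr3}
\begin{theorem}\label{t_psr}
If $2<p<q\le\infty$, then $\phi_{p,q}$ is strongly inapproximable, even for columns of equal norm. In particular, so is the $p$-stable rank for every $p>2$.
\end{theorem}

\begin{proof}
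Here $1<s<t$. Put $\Delta\equiv1/s-1/t>0$. To form $A$, append to column $(v,a,\chi)$ of $B$ a multiple of the coordinate vector $e_v$, and then append to the whole matrix a small multiple of the identity. Choose the two rational multipliers so that
\[
G\equiv\frac{A_S^TA_S}{h|\Omega|}=P_S+\beta Q_S+\eta I,\qquad 1\le\frac{\beta}{(D/|V|)^{1/t}}\le2,\qquad0<\eta\le\frac1k .
\]
Here $Q_S$ has element $1/|\Omega|$ for any two columns with the same vertex, and zero otherwise. Its nonzero eigenvalues are the nonzero loads, so $\|Q_S\|_{(r)}=|V|^{1/r}\cL_r$. We have $\rank(A)\ge k$ and $\phi_{p,q}(A_S)^2=k^{-\Delta}\|G\|_{(s)}/\|G\|_{(t)}$.

If the instance is true, then $P_{S_*}$ is an orthogonal projector of rank $D$, by Lemma~\ref{l_sim} in Section~\ref{s_lc}. Thus $\|G\|_{(s)}\ge D^{1/s}$ and $\|G\|_{(t)}\le4D^{1/t}$, and the ratio is at least $D^\Delta/4$.

If the instance is false, then every $S$ satisfies $\|G\|_{(t)}\ge\beta\|Q_S\|_{(t)}\ge D^{1/t}\cL_t\ge1$. The triangle inequality and Lemmas~\ref{l_sim} and~\ref{l_sound} give
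\[
\frac{\|G\|_{(s)}}{\|G\|_{(t)}}\le\frac{2D^{1/s}\cN_s}{D^{1/t}\cL_t}+\frac{\|Q_S\|_{(s)}}{\|Q_S\|_{(t)}}+1
\le4\delta^cD^\Delta+2|V|^\Delta\le(4\delta^c+2\delta^\Delta)D^\Delta .
\]
This is the gap required in Section~\ref{s_ct}.
\end{proof}

\section{Condition numbers}\label{s_cond}
We show that the exponent $p=0$ in Theorem~\ref{t_rvol} cannot be lowered by any amount. Convexity does not explain this boundary, since power means of negative order are still concave.

In this section and the next, $\Gamma$ stands for a bound of the form $2^{\mathrm{poly}}$ in the size of the instance, as supplied by Cramer's rule. It may change from line to line, but does not depend on the scale $\epsilon=2^{-\mathrm{poly}}$, which is chosen last and sufficiently small.

\begin{theorem}\label{t_cond}
If $p<0<q$, then $\phi_{p,q}$ is strongly inapproximable. For $q=\infty$ this holds even for unit-norm columns.
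\end{theorem}

\begin{proof}
We start from the linear system for Label Cover in \cite{ABSS}. Its unknowns $x(v,a)$ are real and may be negative. The homogeneous equations $Ex=0$ state that all loads are equal, and that for each $(w,b)$ the sum $\sum_{a:\pi_{vw}(a)=b}x(v,a)$ is the same for all neighbors $v$ of $w$. One more equation $g^Tx=1$ sets the common load to~1.

A true instance has a solution with $|V|$ nonzeros. For a false instance, take any solution, and let $n_v$ be its number of nonzeros at $v$. The common sums at $w$ add up to~1, so $w$ has a label $b(w)$ whose sum is nonzero. Label each $v$ at random from its support. Each edge at $v$ is satisfied with probability at least $1/n_v$, so $\delta\ge\E_v(1/n_v)\ge1/\E_vn_v$. Hence the solution has at least $|V|/\delta$ nonzeros.

Let $E$ have $r$ rows. Set $k\equiv r+3$ and
\[
A\equiv\begin{bmatrix}
\mathbf 1^T&1&0&0\\
\epsilon E&0&\epsilon^3I_r&0\\
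\epsilon^3g^T&0&0&0\\
0&0&0&\epsilon^4
\end{bmatrix},
\]
so that every selection $C$ is square. Let $J$ be the set of selected columns in the first block.

\emph{True instance.} Let $J$ be the support of a sparsest solution $x$, so $|J|\le|V|$. By minimality, $x_J$ spans the null space of $E_J$. Remove one index to obtain $J'$, and choose $H$ so that $[E_{J'}\ \ I_H]$ is nonsingular. Select $J$, the columns $H$ of the third block, and the two single columns. These are $k$ columns.

Subtract the second block column from the columns in $J$. Then replace the column in $J\setminus J'$ by the combination with coefficients $x_J$, and use the result to eliminate the rest of the third block row. These operations do not depend on $\epsilon$. Up to a permutation, they turn the leading block of order $k-1$ into $\diag(1,[\epsilon E_{J'}\ \ \epsilon^3I_H],\epsilon^3)$. Hence $\sigma_k=\epsilon^4$ and $\sigma_{k-1}\ge\epsilon^3/\Gamma$.

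The rows below the first have norm at most $\Gamma\epsilon$ in total, so $\sigma_1\le\sqrt{|V|+1}+\Gamma\epsilon$ and $\sigma_2\le\Gamma\epsilon$. Thus $M_p\ge\frac12k^{-1/p}\epsilon^4$ and $M_q\le2k^{-1/q}\sqrt{|V|}$, which gives
\[
\phi_{p,q}(C)\ge\tfrac14\,k^{1/q-1/p}\,\epsilon^4/\sqrt{|V|}.
\]

\emph{False instance.} Let $C$ be nonsingular. Then $\phi_{p,q}(C)\le k^{1/q-1/p}\sigma_k/\sigma_1$. The last row shows $\sigma_k\le\epsilon^4$, and the first shows $\sigma_1\ge\max\{1,\sqrt{|J|}\}$.

If $J$ supports a solution, then $|J|\ge|V|/\delta$. If not, then $g_J^T=z^TE_J$ for some $z$ with $\|z\|_2\le\Gamma$. Multiplying $C$ on the left by $[0\ \ {-\epsilon^2z^T}\ \ 1\ \ 0]$ then shows $\sigma_k\le\Gamma\epsilon^5$. In both cases
\[
\phi_{p,q}(C)\le\sqrt\delta\;k^{1/q-1/p}\,\epsilon^4/\sqrt{|V|},
\]
so the gap is at least $\delta^{-1/2}/4$.

\emph{Unit-norm columns for $q=\infty$.} For each of the $r+1$ columns $a$ in the last two blocks, introduce a new row with coordinate vector $e$. Replace $a$ by the pair $a+e$ and $e$, and increase $k$ by one. A nonsingular selection contains at least one column from each pair. If it contains both, subtract $e$ from $a+e$. If it contains only $a+e$, eliminate $a$ with the new row.

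These transformations have condition numbers bounded by an absolute constant. They produce $\diag(C,I_{r+1})$ for a selection $C$ from $A$, and every $C$ arises in this way. Since $q=\infty$, the additional unit singular values do not affect the two estimates above, with the new value of $k$.

All column norms now lie in $[1,2]$, so normalization costs another factor of at most~2. Finally, replace each column by a rational unit vector within distance $\epsilon^6$. This moves the singular values of a selection by at most $\sqrt k\,\epsilon^6$, and the gap remains of order $\delta^{-1/2}$.
\end{proof}

\section{Denominators of order less than two}\label{s_rest}
We complete the classification with the exponents $0<q<2$ (Section~\ref{s_rest1}) and $q\le0$ (Section~\ref{s_rest2}).

\subsection{No constant factor for $0<q<2$}\label{s_rest1}
\begin{theorem}\label{t_low}
If $0<q<2$ and $p<q$, then $\phi_{p,q}$ is strongly inapproximable, even for columns of equal norm.
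\end{theorem}

\begin{proof}
Take $B$ from Section~\ref{s_enc}, and append to column $(v,a,\chi)$ a rational multiple of the coordinate vector $e_{(v,\chi)}$. Then $\rank(A)\ge k$. Choose the multiplier so that
\[
G\equiv\frac{A_S^TA_S}{h|\Omega|}=P_S+\beta Q_S,\qquad1\le\frac{\beta}{(D/k)^{1/t}}\le2,
\]
where $Q_S$ is the Gram matrix of the selected vectors $e_{(v,\chi)}$.

For a true instance, $Q_{S_*}=I$, and $P_{S_*}$ is a projector of rank $D$. Thus $G\succeq\beta I$ and $\tr G^t\le D+k\beta^t\le2k\beta^t$. Hence $\phi_{p,q}(A_{S_*})^2\ge2^{-1/t}$ for every $p<q$.

For a false instance we may assume $p>0$, because $\phi_{p,q}$ is nondecreasing in $p$. So $0<s<t<1$, and we put $\Delta\equiv1/s-1/t$. The eigenvalues of $Q_S$ count the selected columns for each pair $(v,\chi)$, and their average over $\chi$ is $\ell(v)$. By concavity, $\|Q_S\|_{(s)}\le k^{1/s}\cL_s$. Also $\|P_S\|_{(s)}\le d^\Delta\|P_S\|_{(t)}$, since $\rank(P_S)\le d$. Lemma~\ref{l_sim} gives $\|G\|_{(t)}\ge\|P_S\|_{(t)}\ge\frac12D^{1/t}\cN_t$. With Rotfel'd's inequality $\tr G^s\le\tr P_S^s+\tr(\beta Q_S)^s$ and Lemma~\ref{l_sound},
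\[
\phi_{p,q}(A_S)^2=k^{-\Delta}\frac{\|G\|_{(s)}}{\|G\|_{(t)}}\lesssim\Big(\frac dk\Big)^\Delta+\frac{\cL_s}{\cN_t}\lesssim\delta^\Delta+\delta^c,
\]
where we used $d/k\le1/d\le\delta$.
\end{proof}

\subsection{No constant factor for $q\le0$}\label{s_rest2}
\begin{theorem}\label{t_neg}
If $p<q=0$, then it is NP hard to approximate the maximum of $\phi_{p,q}$ within $2^n$. If $p<q<0$ and $\Delta\equiv1/p-1/q$, then the factor $n^{\Delta-\varepsilon}$, and hence $k^{\Delta-\varepsilon}$, is NP hard for every $0<\varepsilon<\Delta$, while any $k$ independent columns achieve the factor $k^\Delta$.
\end{theorem}

\begin{proof}
We enlarge the reduction from Clique to the spark of a matrix, see \cite{TP}. Let a graph have $e\ge\binom\kappa2$ edges, where $\kappa\ge3$ is the desired clique size. Give each vertex $R$ rows. Give each edge the $2Re$ columns $(1,j,\dots,j^{2R-1})^T$, $1\le j\le2Re$, placed in the rows of its endpoints. The resulting matrix $F$ has $n=2Re^2$ columns. Put $k\equiv2Re\binom\kappa2$, so that $\rank(F)\le2Re<k$.

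A $\kappa$-clique provides $k$ columns of rank $\kappa R$. By counting, any $k$ columns include at least $2R$ columns from each of $\binom\kappa2$ edges, and these span the coordinates of all their endpoints. If there is no $\kappa$-clique, the rank is therefore at least $(\kappa+1)R$.

\emph{Case $q=0$.} Take $R=1$ and $A\equiv\left[\begin{smallmatrix}F\\ \epsilon I\end{smallmatrix}\right]$. If $\rank(F_S)=\rho$, then $A_S$ has $\rho$ singular values in $[1/\Gamma,\Gamma]$, and $k-\rho\ge1$ singular values equal to $\epsilon$. Hence $\epsilon\le M_p\le k^{-1/p}\epsilon$, and $\phi_{p,0}(A_S)$ is within a factor $\Gamma$ of $\epsilon^{\rho/k}$. The gap is at least $\epsilon^{-1/k}/\Gamma^2>2^n$.

\emph{Case $q<0$.} Append to $F$ the $r\equiv k-(\kappa+1)R$ rows $(\vartheta^{ij})_{1\le j\le n}$, $1\le i\le r$, and call the result $F'$. The columns of a clique have nullity at least $R$ in $F'$.

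If there is no clique, then any $k$ columns of $F'$ are independent, by the following folded Wronskian argument (compare \cite{LMPS}). The null space of $F_S$ has dimension $\nu\le r$. It has an integer basis, bounded by $\Gamma$, whose vectors have their last nonzeros in different positions. Read them as polynomials $f_1,\dots,f_\nu$ of different degrees, with column $j$ corresponding to degree $j$. Then $\det(f_l(\vartheta^i))_{i,l\le\nu}$ is a polynomial in $\vartheta$ with integer coefficients bounded by $\Gamma$. By the rearrangement inequality, exactly one term of its Leibniz expansion has maximal degree. So the polynomial is nonzero, and does not vanish at an integer $\vartheta>\Gamma+1$, which we now fix. This proves independence.

Enlarge $\Gamma$ to account for $\vartheta$, and set
\[
A\equiv\begin{bmatrix}F'\diag(\epsilon,\epsilon^2,\dots,\epsilon^n)\\ \epsilon^{n+1}I\end{bmatrix}.
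\]
Any $C$ of full column rank satisfies
\begin{equation}\label{e_mult}
\phi_{p,q}(C)\ge(Z/k)^\Delta,\qquad Z\equiv\sum_j(\sigma_j/\sigma_k)^q\ge1,
\end{equation}
because $M_q=\sigma_k(Z/k)^{1/q}$ and $M_p\ge\sigma_k(Z/k)^{1/p}$. This proves the claim about the factor $k^\Delta$.

For the columns of a clique, $\sigma_k=\epsilon^{n+1}$ has multiplicity at least $R$, so (\ref{e_mult}) gives $\phi_{p,q}\ge(R/k)^\Delta$. Without a clique, the singular values of any selection are within a factor $\Gamma$ of distinct powers of $\epsilon$. Then $M_q\ge\frac12k^{-1/q}\sigma_k$ and $M_p\le k^{-1/p}\sigma_k$, so $\phi_{p,q}\le2k^{-\Delta}$. The gap $R^\Delta/2$ exceeds $n^{\Delta-\varepsilon}$ when $R$ is a large enough fixed power of the number of edges.
\end{proof}

\section{Computing and rounding column weights}\label{s_round}
We construct the factors in (\ref{e_damp}) (Lemma~\ref{l_damp}), optimize over $\cK$ (Lemma~\ref{l_cut}), and round weights to thin sets (Lemmas~\ref{l_round} and~\ref{l_thin}).

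The first lemma is a version of the leverage score reweighting in \cite{CLMMPS}.

\begin{lemma}\label{l_damp}
Let $\|a_i\|_2\le1$, and let $x\in[0,1]^n$ and $\gamma>0$ be rational. Factors $z_i\ge\min\{1,\gamma/2\}$ that satisfy (\ref{e_damp}) can be computed in polynomial time.
\end{lemma}

\begin{proof}
Start with all $z_i=1$, and halve one $z_i$ with $z_i\ell_i>1$ for as long as there is one. Since $\ell_i\le1/\gamma$, only factors larger than $\gamma$ are halved, which bounds the number of steps. The matrix $Y$ only decreases, so every $\ell_i$ only increases. Hence $z_i\ell_i>1/2$ remains true after the last halving of $z_i$. The identity in (\ref{e_damp}) is the definition of $Y$.
\end{proof}

The next lemma follows the round-or-cut method \cite{CFLP}.

\begin{lemma}\label{l_cut}
Suppose that for each rational $x\in\cK$ one can compute, in polynomial time, an affine function $L_x$ with polynomially bounded gradient and $L_x(1_{S_*})\ge L_*$. Then one can compute in polynomial time, without knowing $L_*$, a point $x\in\cK$ with $L_x(x)\ge L_*-1/10$.
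\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the cube of all $\xi\in[0,1]^n$ with $\|\xi-1_{S_*}\|_\infty\le\eta$. Choose an inverse polynomial $\eta\le1/(2n)$ so that every $L_x$ is at least $L_*-1/10$ on $\mathcal Q$. The cube satisfies the constraints of $\cK$ with right-hand sides $3k/2$, $3/2$ and $3/2$. Approximate evaluation therefore suffices either to certify that a point is in $\cK$, or to separate it from $\mathcal Q$.

Run the ellipsoid method \cite{GLS} from a ball containing $[0,1]^n$. At a center $x$ certified to be in $\cK$, keep the halfspace $L_x(\xi)\ge L_x(x)$, or return $x$ if $L_x$ is constant. At other centers, use the hyperplane that separates $x$ from $\mathcal Q$. After polynomially many steps the volume is below $\eta^n$, so some $\xi\in\mathcal Q$ has been discarded. This happened at a certified center, for which $L_x(x)\ge L_x(\xi)\ge L_*-1/10$. Return the certified center with the largest $L_x(x)$.
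\end{proof}

We now combine (\ref{e_ks}) with the rounding of binary digits from \cite{LSV}.

\begin{lemma}\label{l_round}
Let $\theta\equiv2^{-26}$. Given $x\in[0,1]^n$, a vector $\alpha\ge0$, and at most four families of vectors that are admissible for $x$, one can compute in polynomial time $y\in(\{0\}\cup[\theta,1])^n$ such that $\alpha^Ty\ge\alpha^Tx$ and each family $(v_i)$ satisfies $\|\sum_i(y_i-x_i)v_iv_i^T\|_2\le1/6$.
\end{lemma}

\begin{proof}
Stack the families and divide by two. The result is admissible, because the norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. It suffices to achieve the error $1/24$ for this single family.

Replace its vectors by rational vectors $v_i$ of norm at most~1, within distance $1/(100n)$. This changes the error by at most $1/50$. Round $x$ up to a vector $y$ of multiples of $2^{-j_0}$, where $j_0\ge26$ is minimal with $2^{-j_0}\le1/(100n)$. This contributes at most $1/100$.

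For $j=j_0,j_0-1,\dots,27$, apply (\ref{e_ks}) to the matrices $H_i=2^{-j}v_iv_i^T$ for which $y_i$ is an odd multiple of $2^{-j}$. Reverse all signs if necessary so that $\sum\varsigma_i\alpha_i\ge0$, and add $\varsigma_i2^{-j}$ to these $y_i$. All weights are now multiples of $2^{1-j}$ in $[0,1]$, and $\alpha^Ty$ has not decreased.

As long as the accumulated error is at most $1/24$, we have $\sum H_i^2\preceq2^{-j}\sum_iy_iv_iv_i^T\preceq2^{1-j}I$. So these steps contribute at most $\sum_{j\ge27}13\cdot2^{(1-j)/2}<1/100$. The total error is at most $1/25$.
\end{proof}

\begin{lemma}\label{l_thin}
Let $c_1\equiv56/\theta^2$. Given $x\in\cK$, a vector $\alpha\ge0$, and an admissible family $(v_i)$, possibly zero, one can compute in polynomial time $y\in[0,1]^n$ with thin support such that $\alpha^Ty\ge\alpha^Tx$ and $\|\sum_i(y_i-x_i)v_iv_i^T\|_2\le1/6$.
\end{lemma}

\begin{proof}
For $a_i\ne0$, let $\tau_i\le1$ be the smallest power of two with $\tau_i\ge\|a_i\|_2^2$. For $a_i=0$, let $\tau_i=0$. Put $X^{(\tau)}\equiv\sum_{\tau_i=\tau}x_ia_ia_i^T$. Apply Lemma~\ref{l_round} to $(v_i)$ and three further admissible families:
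\begin{itemize}
\item the scalars $(2k)^{-1/2}$;
\item the scalars $\|a_i\|_2^t/\sqrt2$, if $t<\infty$;
\item the vectors $(X^{(\tau_i)}+\tau_iI)^{-1/2}a_i$, placed in a separate copy of $\real^m$ for each value of $\tau_i$, and taken as zero if $a_i=0$.
\end{itemize}
The resulting weights satisfy, respectively,
\[
\sum_iy_i\le3k,\qquad\sum_iy_i\|a_i\|_2^{2t}\le3,\qquad\sum_{\tau_i=\tau}y_ia_ia_i^T\preceq2(X^{(\tau)}+\tau I).
\]
On the support $T$ we have $y_i\ge\theta$, hence $|T|\le3k/\theta$. List the $\tau_i$, $i\in T$, as $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$, followed by zeros. This sequence has $t$-norm at most $6/\theta$.

Remove the first $j-1$ columns of the list. The sum of $a_ia_i^T$ over the remaining ones is bounded by $\frac2\theta(X(x)+2\tau_{(j)}I)$, since distinct powers of two up to $\tau_{(j)}$ add up to at most $2\tau_{(j)}$. The removed part has rank less than $j$. By Weyl's inequality,
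\[
\lambda_{2j}(X_T)\le\lambda_{2j-1}(X_T)\le\tfrac2\theta\big(\lambda_j(X(x))+2\tau_{(j)}\big).
\]
Therefore $\|X_T\|_{(t)}\le\frac4\theta(2+12/\theta)\le c_1$.
\end{proof}

\section{Eigenvalues and fractional labelings}\label{s_lc}
In the notation of Section~\ref{s_enc}, we show that the eigenvalues of $P_S$ follow the votes (Lemma~\ref{l_sim}), and that the votes of a false instance are spread over many labels (Lemma~\ref{l_sound}).

\begin{lemma}\label{l_sim}
Fix $0<r<\infty$. If $R$ exceeds a suitable polynomial in the size of the Label Cover instance, then every set $S$ of $k$ columns satisfies
\[
\tfrac12D^{1/r}\cN_r\le\|P_S\|_{(r)}\le2D^{1/r}\cN_r .
\]
For a true instance, $P_{S_*}$ is an orthogonal projector of rank $D$.
\end{lemma}

\begin{proof}
The matrix $B_SB_S^T/(h|\Omega|)$ has the same nonzero eigenvalues as $P_S$. Its diagonal consists of the votes $y(w,b)$, each repeated $R$ times.

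Fix $(v,a)$, and let $J\subseteq\Omega$ be the characters selected for this pair. Its contribution to an off-diagonal position $(\xi,\xi')$ is zero or
\[
\frac1{h|\Omega|}\sum_{\chi\in J}\chi(\xi+\xi',\,\xi^3+\xi'^3).
\]
The argument of $\chi$ is nonzero, so the sum vanishes if $J=\Omega$ or $J=\emptyset$. For $S_*$ the matrix is therefore diagonal, with $D$ ones and zeros elsewhere.

In characteristic two, $\xi^3+\xi'^3=(\xi+\xi')((\xi+\xi')^2+\xi\xi')$. So the argument of $\chi$ determines the unordered pair $\{\xi,\xi'\}$. By Parseval's identity, the off-diagonal contribution of $(v,a)$ has squared Frobenius norm at most $2|\Omega||J|/(h|\Omega|)^2\le2$.

By the Hoffman--Wielandt inequality, the ordered eigenvalues differ from the ordered diagonal by a vector of two-norm at most $\sqrt2\,|V||\Sigma|$. The $r$-norm of this vector is at most $d^{\max\{0,1/r-1/2\}}\sqrt2\,|V||\Sigma|$. The diagonal has $r$-norm $D^{1/r}\cN_r\ge R^{1/r}/|\Sigma'|$, because $\cN_1=\cL_1=1$ forces some vote to be at least $1/|\Sigma'|$. The quotient of the two norms is at most $R^{-\min\{1/r,1/2\}}$ times a polynomial in the instance size. The claim follows from the triangle inequality, applied to $r$th powers if $r<1$.
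\end{proof}

\begin{lemma}\label{l_sound}
For a false instance, every fractional labeling satisfies the following, where $c>0$ depends only on $s$ and $t$.
\begin{enumerate}
\item If $1<s<t\le\infty$, then $\cN_s\le2\,\delta^c\cL_t$.
\item If $0<s<t<1$, then $\cL_s\le2^{1/s}\delta^c\cN_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu(w)\equiv\max_by(w,b)$ and $\bar\ell(w)\equiv\sum_by(w,b)$. The latter is the average load of the neighbors of $w$. If all loads are at most $K$, then
\begin{equation}\label{e_dec}
\E_w\mu(w)\le K\delta .
\end{equation}
Indeed, give $v$ the label $a$ with probability at least $x(v,a)/K$, and give $w$ a label with the largest vote. The expected fraction of satisfied edges is at least $\E_w\mu(w)/K$.

Both claims are homogeneous, so assume $\cL_t=1$. Norms of functions on $W$ refer to the uniform probability measure.

\emph{Part 1.} Jensen's inequality and biregularity give $\|\mu\|_t\le\|\bar\ell\|_t\le1$. Let $K\equiv\delta^{-1/t}$. The vertices of load above $K$ contribute at most $K^{1-t}=\delta^{1-1/t}$ to $\|\mu\|_1$, and for $t=\infty$ there are none. Applying (\ref{e_dec}) to the other vertices gives $\|\mu\|_1\le2\delta^{1-1/t}$. Interpolation between the exponents $1$ and $t$ yields $\|\mu\|_s\le2\delta^{1/s-1/t}$. By H\"older's inequality,
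\[
\cN_s^s\le\E_w\mu^{s-1}\bar\ell\le\|\mu\|_s^{s-1}\|\bar\ell\|_s\le\|\mu\|_s^{s-1}.
\]
This is the claim with $c=(1-1/s)(1/s-1/t)$.

\emph{Part 2.} Subadditivity and concavity of the $t$th power give $\cN_t^t\ge\E_w\bar\ell^{\,t}\ge\E_v\ell^t=1$. Let $\rho\equiv\E_v\min\{\ell(v),1\}$. The fraction of vertices with load above~1 is at most $\rho$. Jensen's inequality for the small loads and H\"older's inequality for the large ones give
\[
\cL_s^s\le\rho^s+\rho^{1-s/t}.
\]
This proves the claim if $\rho\le\delta^{(1-t)/4}$.

Otherwise, scale $x$ down at each vertex so that the loads become $\min\{\ell(v),1\}$. The new votes $y'\le y$ satisfy $\E_w\sum_by'=\rho$, and $\E_w\sum_by'^2\le\delta$ by (\ref{e_dec}). H\"older's inequality gives
\[
\rho^2\le\rho^{2-t}\le\Big(\E_w\sum_by'^t\Big)\Big(\E_w\sum_by'^2\Big)^{1-t}\le\cN_t^t\,\delta^{1-t}.
\]
Hence $\cN_t^t\ge\delta^{-(1-t)/2}$, while $\cL_s\le\cL_t=1$.
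\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABI} N. Alon, L. Babai, and A. Itai, \emph{A fast and simple randomized parallel algorithm for the maximal independent set problem}, J. Algorithms, 7 (1986).
\bibitem{AO} N. Anari and S. Oveis Gharan, \emph{The Kadison--Singer problem for strongly Rayleigh measures and applications to asymmetric TSP}, arXiv:1412.1143, 2014.
\bibitem{ABSS} S. Arora, L. Babai, J. Stern, and Z. Sweedyk, \emph{The hardness of approximate optima in lattices, codes, and systems of linear equations}, J. Comput. System Sci., 54 (1997).
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, \emph{Proof verification and the hardness of approximation problems}, J. ACM, 45 (1998).
\bibitem{BX} N. Bansal and Y. Xu, \emph{Hardness of A/E-design under partition constraints}, arXiv:2608.05468, 2026.
\bibitem{CFLP} R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, \emph{Strengthening integrality gaps for capacitated network design and covering problems}, SODA, 2000.
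\bibitem{CM09} A. \c{C}ivril and M. Magdon-Ismail, \emph{On selecting a maximum volume sub-matrix of a matrix and related problems}, Theoret. Comput. Sci., 410 (2009).
\bibitem{CM13} A. \c{C}ivril and M. Magdon-Ismail, \emph{Exponential inapproximability of selecting a maximum volume sub-matrix}, Algorithmica, 65 (2013).
\bibitem{CLMMPS} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, \emph{Uniform sampling for matrix approximation}, ITCS, 2015.
\bibitem{DEFM} M. Di Summa, F. Eisenbrand, Y. Faenza, and C. Moldenhauer, \emph{On largest volume simplices and sub-determinants}, SODA, 2015.
\bibitem{EJ} E. Ezeunala and H. Jiang, \emph{Kadison--Singer in deterministic polynomial time}, arXiv:2609.17266, 2026.
\bibitem{Feige} U. Feige, \emph{A threshold of $\ln n$ for approximating set cover}, J. ACM, 45 (1998).
\bibitem{FG} S. Friedland and S. Gaubert, \emph{Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications}, Linear Algebra Appl., 438 (2013).
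\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{IS25} I. C. F. Ipsen and A. K. Saibaba, \emph{Many (most?) column subset selection criteria are NP hard for a few columns}, arXiv:2511.02740, 2025.
\bibitem{IS26} I. C. F. Ipsen and A. K. Saibaba, \emph{Revisiting column subset selection through the lens of submodularity}, arXiv:2607.13823, 2026.
\bibitem{JV} K. Jain and V. V. Vazirani, \emph{Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation}, J. ACM, 48 (2001).
\bibitem{Kat} T. Kathuria, \emph{A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison--Singer conjecture}, arXiv:2609.18913, 2026.
\bibitem{Koutis} I. Koutis, \emph{Parameterized complexity and improved inapproximability for computing the largest $j$-simplex in a $V$-polytope}, Inform. Process. Lett., 100 (2006).
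\bibitem{LMPS} D. Lokshtanov, P. Misra, F. Panolan, and S. Saurabh, \emph{Deterministic truncation of linear matroids}, ACM Trans. Algorithms, 14 (2018).
\bibitem{LSV} L. Lov\'asz, J. Spencer, and K. Vesztergombi, \emph{Discrepancy of set-systems and matrices}, European J. Combin., 7 (1986).
\bibitem{MSS} A. W. Marcus, D. A. Spielman, and N. Srivastava, \emph{Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem}, Ann. of Math., 182 (2015).
\bibitem{Nik} A. Nikolov, \emph{Randomized rounding for the largest simplex problem}, STOC, 2015.
\bibitem{NS} A. Nikolov and M. Singh, \emph{Maximizing determinants under partition constraints}, STOC, 2016.
\bibitem{NST} A. Nikolov, M. Singh, and U. Tantipongpipat, \emph{Proportional volume sampling and approximation algorithms for A-optimal design}, Math. Oper. Res., 47 (2022).
\bibitem{Per} A. Peregudin, \emph{Sharp approximation thresholds for power means of common-subspace volumes}, arXiv:2610.39148, 2026.
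\bibitem{Petrank} E. Petrank, \emph{The hardness of approximation: gap location}, Comput. Complexity, 4 (1994).
\bibitem{Raz} R. Raz, \emph{A parallel repetition theorem}, SIAM J. Comput., 27 (1998).
\bibitem{TP} A. M. Tillmann and M. E. Pfetsch, \emph{The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing}, IEEE Trans. Inform. Theory, 60 (2014).
\bibitem{Tropp} J. A. Tropp, \emph{Column subset selection, matrix factorization, and eigenvalue optimization}, SODA, 2009.
\end{thebibliography}

\end{document}
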